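# How Many Subsamples Does a Robust Quantile Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known breakdown point formula for subsampling quantiles refers to all subsamples of size $m$ from $n$ observations, whereas applications use only $N$ of them. We study the quantile that is actually computed, when the $N$ index sets are held fixed and the outliers may occupy any positions. We consider statistics such as the median, with $m\to\infty$ and $m/n$ bounded away from one. For independent draws, a fixed upper quantile level and $N=o(n)$, the breakdown point is given to first order by the Lorenz curve of a binomial distribution. The known expansion is recovered if and only if $N/n\to\infty$. Our main result is that, as the level tends to one, no choice of the $N$ index sets improves on the Lorenz formula to first order. For sufficiently large blocks, this gives the asymptotically exact number of subsamples needed for a small prescribed loss of breakdown point, and the sharp constant $1/(2\pi)$ in the size of one-sided averaging samplers. For monotone statistics of real data, sorting the sample first restores the known expansion with any $N\to\infty$.

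**Keywords:** Subsampling, breakdown point, Monte Carlo approximation, Lorenz curve, averaging sampler.

**JEL:** C12, C13, C15.

## 1 Introduction

Subsampling (Politis and Romano, 1994) estimates the distribution of a statistic by recomputing it on blocks of $m$ out of $n$ observations. Since there are $\binom nm$ blocks, one works with $N$ of them, usually a few hundred drawn at random. For consistency this is harmless as soon as $N\to\infty$; see Politis, Romano and Wolf (1999, Section 2.4).

The breakdown theory of resampling quantiles is due to Singh (1998) for the bootstrap and to Camponovo, Scaillet and Trojani (2012) for subsampling. The latter authors derive a hypergeometric formula for the quantile based on all blocks. It shows that the quantile loses an amount of order $m^{-1/2}$ from the breakdown point of the statistic. Berrendero (2007) and Werner (2022) give formulas for finitely many resamples, with outliers placed independently of the draws. A breakdown point, however, is a worst case over the positions of the outliers. Once the seed is fixed, some positions are more harmful than others. We ask what the breakdown point then becomes, and whether a careful design of the $N$ blocks can raise it.

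An example shows that the difference is large. Take the median, $n=10{,}000$, $m=100$, and the 95% quantile. The hypergeometric formula gives a breakdown point of about 41%. With $N=500$ blocks, the computed quantile is the 26th largest block median. Placing 50 outliers in each of 26 blocks sends it to infinity, so its breakdown point is at most 13%, however the blocks were chosen. For $n=10^6$ and $m=1000$, the first figure rises to about 47% and the second falls to 1.3%. Still fewer outliers suffice if they are placed where the blocks overlap.

The design question is related to the averaging samplers of theoretical computer science (Zuckerman, 1997). These are families of blocks such that, for every bounded function, all but a fraction $\delta$ of the block means are accurate to within $\varepsilon$. Random constructions give $N=O(n/(\delta m\varepsilon^2))$ when $m$ is large enough; see Vadhan (2004). Canetti, Even and Goldreich (1995) prove a lower bound of order $n/(\delta m)$. Radhakrishnan and Ta-Shma (2000) establish the order $\varepsilon^{-2}$ for the related notion of an extractor. The resulting bound for samplers, as recorded by Agrawal (2019, Table 1), has order $n/(\delta m\varepsilon)$. See Xun and Zuckerman (2025) for recent constructions. Bounds up to constant factors do not determine a breakdown point. To our knowledge, neither the sharp constant nor the optimal curve obtained below was known.

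The paper proceeds as follows. Throughout, the statistic breaks down at a given fraction of outliers, $m\to\infty$, and $m/n$ stays away from one. Section 2.1 gives the breakdown point under independent draws when $N$ is not too large. It also shows that, at a fixed level, the complete subsampling expansion holds exactly when $N/n\to\infty$. Section 2.2 contains the main result: as the level tends to one, no design beats the formula for independent draws to first order. At fixed levels of at least 0.9, we determine the smallest possible loss of breakdown point up to a constant factor. Section 2.3 shows that sorting avoids these bounds for monotone statistics of real data. Section 3 evaluates the formula numerically, and Section 4 concludes. All proofs are in the Appendix.

## 2 Breakdown Point of Subsampling Plans

Let $(X_1,\dots,X_n)$ be a real sample, $[n]=\{1,\dots,n\}$ and $r=m/n$. We make the following assumption on the block statistic $T:\mathbb R^m\to\mathbb R$.

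(A1) $T$ is symmetric, and there is $b\in(0,1)$ with $mb\in\mathbb N$ such that the following holds for any data. The statistic stays bounded above when fewer than $mb$ arguments are replaced arbitrarily. It tends to $+\infty$ when $mb$ or more arguments are replaced by $y\to+\infty$.

Medians and trimmed means satisfy (A1).

A *plan* is a list $\mathcal A=(A_1,\dots,A_N)$ of $m$-element subsets of $[n]$, chosen without reference to the data. Repetitions are allowed. In a *random plan* the blocks are independent and uniformly distributed. For $t\in[1/2,1)$, the $t$-quantile $Q_t(\mathcal A)$ of the $N$ block statistics is their $K$-th largest value, where
$$K=\lfloor N(1-t)\rfloor+1 .$$

**Definition 1** *The breakdown point $b_t(\mathcal A)$ is the smallest fraction of observations whose replacement can make $Q_t(\mathcal A)$ arbitrarily large, the plan being held fixed.*

We say that $S\subset[n]$ *breaks* a block $A$ if $|A\cap S|\ge mb$. Under (A1),
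$$b_t(\mathcal A)=\min\{|S|/n:\ S\text{ breaks at least }K\text{ blocks of }\mathcal A\}.\tag{1}$$
Sections 2.1 and 2.2 use (A1) only through (1).

Let $X(n,m,p)$ be the hypergeometric number of outliers in a uniform block when the sample contains $np$ outliers. Averaging over all sets $S$ of size $np$ shows that every plan satisfies
$$b_t(\mathcal A)\le b_{t,n,m}:=\min\{p:\ np\in\mathbb N,\ P[X(n,m,p)\ge mb]>1-t\}.\tag{2}$$
The right side is the breakdown point of complete subsampling in Camponovo, Scaillet and Trojani (2012, Theorem 2).

Limits are taken as $n\to\infty$, and $m,b,N,t$ may depend on $n$.

(A2) $m\to\infty$, $r\to r_0\in[0,1)$ and $b\to b_0\in(0,1)$.

Let $\varphi$, $\Phi$ and $z_t$ be the standard normal density, distribution function and $t$-quantile. Put $v^2=b_0(1-b_0)(1-r_0)$. By the hypergeometric central limit theorem,
$$P[X(n,m,p)\ge mb]\to1-\Phi(z/v)\quad\text{if }\sqrt m\,(b-p)\to z.\tag{3}$$
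For fixed $t$ this gives the known expansion $b_{t,n,m}=b-(vz_t+o(1))/\sqrt m$.

### 2.1 Explicit Breakdown Point Formula for Random Plans

The relevant parameter is
$$\mu=Km/n,$$
the average number of times that an observation appears in $K$ blocks. For a binomial variable $D\sim BIN(K,r)$, define
$$L=\max_{\theta=1,2,\dots}\frac{b\mu-E[(D-\theta)_+]}{\theta},\qquad \ell=\min(\mu,\mu^{-1/2}).\tag{4}$$
The number $L$ is read from the Lorenz curve of $D$. In a population with incomes distributed as $D$, the richest fraction $L$ holds the share $b$ of total income. Lemma 9 shows that an error $o(\ell)$ is negligible relative to both $L$ and $b-L$.

**Theorem 2** *Let (A1)-(A2) hold, and assume that $(1+\mu)\log(eN/K)=o(m)$. Then a random plan satisfies*
$$b_t(\mathcal A)=L+o_P(\ell).$$

At a fixed level, the additional condition is equivalent to $N=o(n)$. The formula has three regimes.

**Corollary 3** *Under the assumptions of Theorem 2, a random plan satisfies the following.*

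1. *If $\mu\to0$, then $b_t(\mathcal A)=b\mu(1+o_P(1))$.*
2. *If $\mu\to\mu_0\in(0,\infty)$ and $r_0=0$, then $b_t(\mathcal A)$ converges in probability to the value of $L$ computed from $b_0$, $\mu_0$ and a Poisson variable $D$ with mean $\mu_0$.*
3. *If $\mu\to\infty$, then $b_t(\mathcal A)=b-(\varphi(z_{b_0})+o_P(1))\sqrt{(1-r)/\mu}$.*

At a fixed level, the computed quantile therefore inherits the breakdown point of the statistic only if $N$ is much larger than $n/m$. Reproducing the complete subsampling expansion takes many more draws.

**Theorem 4** *Let (A1)-(A2) hold and fix $t\in(1/2,1)$. For a random plan, $\sqrt m\,\{b_{t,n,m}-b_t(\mathcal A)\}\to0$ in probability if and only if $N/n\to\infty$.*

This threshold does not depend on the block size.

### 2.2 Breakdown Point and Choice of the Plan

One might hope to do better with balanced draws, block designs or expander graphs. Our main result excludes any first order gain in the tail of the subsampling distribution. It places no condition on $N$ or on the structure of the plan.

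**Theorem 5** *Let (A1)-(A2) hold, and let $t\to1$, arbitrarily slowly. Then*
$$\max_{\mathcal A}b_t(\mathcal A)\le L+o(\ell),$$
*where the maximum is over all plans with $N$ blocks. If also $(1+\mu)\log(eN/K)=o(m)$, then $\max_{\mathcal A}b_t(\mathcal A)=L+o(\ell)$.*

A convexity argument shows that a fraction $L$ of outliers can contaminate $K$ randomly selected blocks at rate $b$ on average. Breakdown requires more, since each of $K$ blocks must reach that rate. A plan might use uneven overlaps to make some blocks absorb too many outliers and others too few. The proof shows that any plan with $b_t(\mathcal A)\ge L$ contains a large weighted family of blocks on which such fluctuations are negligible.

The condition $t\to1$ cannot be dropped. Fix $t$, let $n=Nm$ with $N\to\infty$, and take disjoint blocks. Then $b_t(\mathcal A)\to b_0(1-t)$, whereas Lemma 9 gives $\limsup L\le b_0(1-e^{-(1-t)})$. At the usual fixed levels, a design can nevertheless reduce the loss $b-b_t(\mathcal A)$ by at most a constant factor.

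**Theorem 6** *Let (A1)-(A2) hold, fix $t\in[0.9,1)$, and put*
$$\rho=\min\Big\{1,\Big(\frac1m+\frac n{Nm}\Big)^{1/2}\Big\}.$$
*There is $c>0$ such that, for large $n$, every plan satisfies $b-b_t(\mathcal A)\ge c\rho$. A random plan satisfies $b-b_t(\mathcal A)=O_P(\rho)$.*

Inverting Theorem 5 answers the question in the title. For $f\in\mathbb R^n$, write $f(A)=|A|^{-1}\sum_{i\in A}f_i$ and $\bar f=f([n])$.

**Corollary 7** *Let (A1)-(A2) hold. Suppose that $t\to1$, $\varepsilon\downarrow0$ and $\log(1/(1-t))=o(m\varepsilon^2)$. Put*
$$N_0=\frac{n-m}{(1-t)\,m\,\varepsilon^2}.$$

1. *The smallest size of a plan with $b_t(\mathcal A)\ge b-\varepsilon$ is $(\varphi(z_{b_0})^2+o(1))N_0$.*
2. *The smallest size of a plan such that, for every $f\in[0,1]^n$, at most $(1-t)N$ blocks have $f(A_j)>\bar f+\varepsilon$ is $(1/(2\pi)+o(1))N_0$.*

The plans in statement 2 are the one-sided averaging samplers with distinct sample points and failure probability $\delta=1-t$. The lower bound applies in particular to two-sided samplers with distinct sample points.

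### 2.3 Sorted Subsampling

The bounds above arise because the outliers can occupy any of $2^n$ sets of indices. For real data this freedom can be removed. *Sorted subsampling* applies the plan to the order statistics, so that each block is a set of ranks. For a random plan and any given sample, sorting leaves the distribution of the computed quantile unchanged. It does change the worst case.

**Theorem 8** *Let (A1)-(A2) hold, let $T$ be nondecreasing in each argument, and fix $t\in(1/2,1)$. If $N\to\infty$, at any rate, sorted subsampling with a random plan has breakdown point $b_{t,n,m}+o_P(m^{-1/2})$.*

This is consistent with Section 2.2, because the indices entering a block now depend on the data.

## 3 Numerical Illustration

Table 1 evaluates the limit in statement 2 of Corollary 3 for the median. The entries are values of the formula, not simulation results.

| $\mu_0$ | 0.25 | 0.5 | 1 | 2 | 5 | 10 | 100 |
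|---|---|---|---|---|---|---|---|
| Maximizing $\theta$ | 1 | 1 | 2 | 3 | 6 | 11 | 101 |
| Breakdown point | .096 | .143 | .198 | .261 | .334 | .379 | .460 |

Table 1: **Limiting breakdown point of a random plan**, for $b_0=1/2$, $m/n\to0$ and $Km/n\to\mu_0$.

The approach to $1/2$ is slow. For $n=10^6$, $m=1000$ and $t=.95$, we have $\mu\approx N/20{,}000$. To first order, a breakdown point of 20% then takes 20,000 draws, and one of 38% takes 200,000 draws. In the first example of the introduction, $K=26$ and $r=.01$, and (4) gives $L=.100$.

## 4 Concluding Remarks

When $N=o(n)$, the breakdown point of a Monte Carlo subsampling quantile at a fixed level is given by a binomial Lorenz curve. As the level tends to one, no plan chosen without reference to the data improves on this curve to first order. For monotone statistics of real data, sorting is a simple remedy. These are worst case results, and they do not affect analyses in which the outliers are placed independently of the draws.

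We have not determined the exact optimal constant at a fixed level. For $N$ of order $n$, we have determined the loss of a random plan only up to a constant factor.

## Appendix: Proofs

The letters $c,C$ denote positive constants that do not depend on $n$. Asymptotic claims can be checked along subsequences. We therefore assume, when convenient, that $\mu$ and $\mu/m$ converge in $[0,\infty]$, and that $K$ is constant or diverges.

We use the Hoeffding, Azuma and Khintchine inequalities, and the Efron-Stein inequality. The latter bounds the variance of a function of independent variables by the sum of its expected conditional variances, each taken in one variable given the others; see Boucheron, Lugosi and Massart (2013, Theorem 3.1).

**Lemma 9** *(i) Let $Y$ be a bounded variable with values in $\{0,1,\dots\}$ and $E[Y]>0$. There is a function $\psi$ with values in $[0,1]$ such that*
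$$E[Y\psi(Y)]=bE[Y],\qquad E[\psi(Y)]=\max_{\theta=1,2,\dots}\frac{bE[Y]-E[(Y-\theta)_+]}\theta .$$
*(ii) We have $b^2\mu/(1+\mu)\le L\le b\{1-(1-r)^K\}$. Under (A2), $b-L\asymp\min(1,\mu^{-1/2})$. If $\mu\to0$, then $L\sim b\mu$. If $\mu\to\infty$, then (4) has a maximizer $\theta\sim\mu$, and*
$$L=b-(\varphi(z_{b_0})+o(1))\sqrt{(1-r)/\mu}.\tag{5}$$

**Proof.** Part (i) is the Neyman-Pearson argument. For $u\in[0,1]$ and real $\theta$,
$$yu\le\theta u+(y-\theta)_+ .\tag{6}$$
Hence every $\psi$ with $E[Y\psi(Y)]=bE[Y]$ has mean at least the stated maximum. By continuity, one such function has the form $\mathbb I\{y>\theta\}+a\mathbb I\{y=\theta\}$, with an integer $\theta\ge1$ and $a\in[0,1]$. It gives equality in (6), which proves (i).

Take this $\psi$ for $Y=D$. The Cauchy-Schwarz inequality gives $(b\mu)^2\le\mu(1+\mu)L$. Comparison with the function $b\,\mathbb I\{y\ge1\}$ gives the upper bound on $L$. That bound is at most $b\mu$, and it keeps $b-L$ away from zero when $\mu$ is bounded. Taking $\theta=1$ in (4) gives $L\ge b\mu-\mu^2/2$.

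Let $\mu\to\infty$, $\sigma^2=\mu(1-r)$ and $Z_n=(D-\mu)/\sigma$. Then $b-L=(\sigma/\mu)E[Z_n\psi(D)]$, so $L\to b_0$. Since $P[D>\theta]\le L\le P[D\ge\theta]$, the central limit theorem forces $(\theta-\mu)/\sigma\to-z_{b_0}$. By uniform integrability, $E[Z_n\psi(D)]\to\varphi(z_{b_0})$. ■

The next lemma converts a fractional contamination into a set of outliers.

**Lemma 10** *Let $f\in[0,1]^n$ and $\delta\ge m^{-1/2}$. Suppose that $k\ge1$ blocks satisfy $f(A)\ge b-\delta$. Then some set $S$ with $|S|/n\le\bar f+3\delta/(1-b)$ breaks all but at most $k/(m\delta^2)$ of them.*

**Proof.** Put $a=2\delta/(1-b)$. If $a>1$, take $S=[n]$. Otherwise include each $i$ in $S$ independently with probability $f_i+a(1-f_i)$. Each of the $k$ blocks has an expected outlier fraction of at least $b+\delta$. By Chebyshev's inequality, it is unbroken with probability at most $1/(4m\delta^2)$. Thus more than $k/(m\delta^2)$ blocks are unbroken with probability at most $1/4$. Also $P[|S|/n>\bar f+a+\delta]\le1/(4n\delta^2)\le1/4$. Some realization avoids both events. ■

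Let $A$ be a random $m$-element subset of $[n]$, with $q_i=P[i\in A]$. Note that $n^{-1}\sum_iq_i=r$. We call $A$ *diffuse* if the following two conditions hold.

(D1) There are sets $U\subset[n]$ with $|U|/n\to1$, and numbers $\gamma\to0$, such that every $g\in\mathbb R^n$ vanishing outside $U$ satisfies
$$Var(g(A))\le\frac\gamma\mu\cdot\frac1n\sum_ig_i^2 .$$

(D2) If $\mu\to\infty$, then $n^{-1}\sum_i|q_i/r-1|\to0$.

**Lemma 11** *Let (A2) hold, with $\mu\to\mu_0\in(0,\infty]$ and $\mu=o(m)$. Fix $\eta\in(0,1)$. Put $k=K$ if $K$ is constant, and $k=\lceil(1+\eta)K\rceil$ if $K\to\infty$. Let $A^1,\dots,A^k$ be independent copies of a diffuse block. With probability tending to one, some set $S$ with $|S|/n\le L+C\eta/\sqrt\mu$ breaks all but $o(k)$ of them. The constant $C$ does not depend on $\eta$.*

**Proof.** Let $D_i\sim BIN(k,q_i)$ count the copies that contain $i$. We take $f_i=\psi_i(D_i)$, where the functions $\psi_i$ have values in $[0,1]$ and the following properties.

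(a) Outside $U$, all $\psi_i$ equal the same constant $\kappa$.

(b) $|\psi_i(d+1)-\psi_i(d)|\le\Lambda/\sqrt\mu$, where $\Lambda$ may depend on $\eta$ but not on $n$.

(c) $E[\bar f]\le L+C\eta/\sqrt\mu$ and $E[f(A^1)]\ge b-C\eta/\sqrt\mu$.

To check (c), we use the identity
$$E[f(A^1)]=\frac1{km}\sum_iE[D_i\psi_i(D_i)],\tag{7}$$
which follows from the symmetry of the copies.

*Construction when $\mu_0<\infty$.* Let $Y=D_I$, with $I$ uniform on $[n]$ and independent of the copies. Then $E[Y]=kr$. The map $q\mapsto E[(BIN(k,q)-\theta)_+]$ is convex, since its second derivative is $k(k-1)$ times an expected second difference of a convex function. By Jensen's inequality and $k\ge K$,
$$E[(Y-\theta)_+]\ge E[(BIN(k,r)-\theta)_+]\ge E[(D-\theta)_+].$$
The function $\psi$ of Lemma 9(i) therefore satisfies $E[\psi(Y)]\le L+(k-K)r$. Set $\psi_i=\psi$ on $U$ and $\psi_i=1$ elsewhere. Then $E[\bar f]\le L+\eta\mu+o(1)$, and (7) is at least $b$. Since $\mu$ is bounded, (a)-(c) hold for large $n$.

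*Construction when $\mu_0=\infty$.* By (D2), we can remove $o(n)$ points from $U$ so that $\max_{i\in U}|q_i/r-1|\to0$. This preserves (D1). Put $\sigma^2=kr(1-r)$ and $Z_i=(D_i-kq_i)/\sigma$. Uniformly on $U$, these variables have bounded second moments and converge in law to a standard normal variable $Z$.

Choose a Lipschitz function $\chi$, with values in a compact subset of $(0,1)$, such that
$$E[\chi(Z)]=b_0,\qquad E[Z\chi(Z)]\ge\varphi(z_{b_0})-\eta .$$
For instance, take a steep ramp with mean $b_0$ and mix it with a small weight on the constant $b_0$. Set $\psi_i=L$ outside $U$, and
$$\psi_i(d)=L+\chi((d-kq_i)/\sigma)-E[\chi(Z_i)],\qquad i\in U.$$
Since $L\to b_0$, these functions take values in $[0,1]$ for large $n$. They satisfy (a), (b) and $E[\bar f]=L$. By (7),
$$E[f(A^1)]=L+\frac\sigma{km}\sum_{i\in U}E[Z_i\chi(Z_i)]\ge L+\sqrt{\frac{1-r}{kr}}\,\{\varphi(z_{b_0})-\eta-o(1)\}.$$
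Together with (5) and $kr\sim(1+\eta)\mu$, this gives (c).

*Variances.* Consider $f(B)$, where either $B=[n]$, or $B=A^1$ and we condition on $A^1$. Fix all the random copies except one, say $A'$. Then $f(B)$ equals a constant plus $(m/|B|)g(A')$, where $g_i$ is an increment of $\psi_i$ for $i\in B$ and is zero otherwise. By (a) and (b), $g$ vanishes outside $B\cap U$ and $|g_i|\le\Lambda/\sqrt\mu$. By (D1), the variance in $A'$ is at most
$$\frac{m^2}{|B|^2}\cdot\frac\gamma\mu\cdot\frac{|B|}n\cdot\frac{\Lambda^2}\mu\le\frac{r\gamma\Lambda^2}{\mu^2}.$$
The Efron-Stein inequality bounds both $Var(\bar f)$ and $Var(f(A^1)\mid A^1)$ by $kr\gamma\Lambda^2/\mu^2=o(1/\mu)$.

Moreover, $E[f(A^1)\mid A^1]=\kappa+h(A^1)$, where $h_i=E[\psi_i(1+BIN(k-1,q_i))]-\kappa$. The vector $h$ vanishes outside $U$ and $|h_i|\le1$. By (D1), $Var(h(A^1))\le\gamma/\mu$. Hence $Var(f(A^1))=o(1/\mu)$.

Put $\delta=\eta/\sqrt\mu$. By (c) and the Chebyshev and Markov inequalities, with probability tending to one, $\bar f\le L+C\delta$ and all but $o(k)$ copies satisfy $f(A^j)\ge b-C\delta$. Since $m\delta^2\to\infty$, Lemma 10 completes the proof. ■

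**Proof of Theorem 2.** For $J\subset[N]$ with $|J|=K$, let $D_i^J$ count the blocks $A_j$, $j\in J$, that contain $i$. For a nonrandom $\theta>0$, put $Y_J=n^{-1}\sum_i(D_i^J-\theta)_+$. Its mean is $E[(D-\theta)_+]$.

Reveal the $Km$ elements of these blocks one at a time. Two possible values of the next element can be coupled by transposing them in the rest of the current block. The resulting blocks differ by at most one exchange, which changes $nY_J$ by at most one. Azuma's inequality gives $P[n(Y_J-E[Y_J])>y]\le\exp\{-y^2/(2Km)\}$. A union bound over at most $(eN/K)^K$ sets yields
$$\max_JY_J\le E[(D-\theta)_+]+O_P(\mu\xi),\qquad\xi=\{\log(eN/K)/m\}^{1/2}.\tag{8}$$
If $S$ breaks the blocks in $J$, then (6) gives $b\mu\le n^{-1}\sum_{i\in S}D_i^J\le\theta|S|/n+Y_J$. By Lemma 9, we can take a maximizer in (4) with $\theta\ge c\max(1,\mu)$. Thus, without any condition on $N$,
$$b_t(\mathcal A)\ge L-O_P(\xi\min(1,\mu)).\tag{9}$$
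Under the condition of the theorem, the error is $o_P(\ell)$.

We turn to the upper bound. Every plan has $b_t(\mathcal A)\le b\mu$, by placing $mb$ outliers in each of $K$ blocks. This settles the case $\mu\to0$. Otherwise $\ell\asymp\mu^{-1/2}$. A uniform block has $q_i=r$ and $Var(g(A))\le(mn)^{-1}\sum_ig_i^2$. It is therefore diffuse, with $U=[n]$ and $\gamma=\mu/m$.

Apply Lemma 11 to the first $k$ blocks. This is possible because $t\ge1/2$ and $\eta<1$ imply $k\le N$ for large $n$. The number of broken blocks is an integer equal to $k-o(k)$, so it is eventually at least $K$. Since $\eta$ is arbitrary, the result follows. ■

**Proof of Corollary 3.** Statements 1 and 3 follow from Lemma 9. In statement 2, each term in (4) converges to its Poisson counterpart. The terms are at most $b\mu/\theta$, while $L$ stays away from zero. Hence only boundedly many values of $\theta$ matter. ■

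**Proof of Theorem 4.** Let $N/n\to\infty$. For a given $S$, the fraction of broken blocks exceeds its mean by $\sqrt{n/N}$ with probability at most $e^{-2n}$, by Hoeffding's inequality. Take a union bound over all $S$ and apply (3). For every $z>vz_t$, we obtain $b_t(\mathcal A)\ge b-z/\sqrt m$ with probability tending to one. Together with (2), this proves sufficiency.

For necessity, pass to a subsequence with $N/n\to\lambda<\infty$. If $\lambda=0$, then $\mu=o(m)$. Theorem 2 and Lemma 9 give $\sqrt m\,\{b-b_t(\mathcal A)\}\to\infty$ in probability. This conclusion also holds at level $1/2$.

Let $\lambda>0$. We claim that there is $a\in(0,\lambda)$ with the following property. For all large $n$, with probability at least $1/2$, some set of size at most $n\{b-(vz_t+1)/\sqrt m\}$ breaks more than half of the first $\lfloor an\rfloor$ blocks. Indeed, otherwise a diagonal subsequence with $a\to0$ would contradict the preceding paragraph.

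Choose such a set using only these first blocks. Enlarge it to size $\lfloor n(b-z/\sqrt m)\rfloor$, where $vz_t<z<vz_t+1$. The remaining blocks are independent of it. By (3) and the law of large numbers, the total fraction of broken blocks is at least
$$\frac a{2\lambda}+\Big(1-\frac a\lambda\Big)\{1-\Phi(z/v)\}-o_P(1).$$
Since $1-t<1/2$, the limit exceeds $1-t$ for $z$ close enough to $vz_t$. Hence $b_t(\mathcal A)\le b-z/\sqrt m$ with probability at least $1/2-o(1)$. ■

We now consider an arbitrary plan. Define
$$(Rg)_j=g(A_j)-\bar g,\qquad\Delta=(b-b_t(\mathcal A))_++m^{-1/2}.$$
Steps 2 and 3 of the next proof are a finite version of the factorization arguments of Nikishin (1970) and Maurey (1974).

We use Grothendieck's theorem in the following form (Pisier, 2012, Section 2). Suppose that a real bilinear form on $\mathbb R^{d}\times\mathbb R^n$ satisfies $|a(h,g)|\le\Lambda\|h\|_\infty\|g\|_\infty$. Then there is a probability vector $(\lambda_j)$ such that $|a(h,g)|\le2\Lambda(\sum_j\lambda_jh_j^2)^{1/2}\|g\|_\infty$ for all $h,g$.

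**Lemma 12** *Let $K\le N/8$ and $\min(b,1-b)\ge\beta>0$. There are $C=C(\beta)$ and $G\subset[N]$ with $|G|\ge N/8$ such that, for every $g\in[-1,1]^n$,*
$$\#\{j:|(Rg)_j|>C\Delta\}\le3K,\qquad\sum_{j\in G}(Rg)_j^2\le CN\Delta^2 .$$

**Proof.** *Step 1.* Put $C_0=28/\beta^2$. We prove the first bound with $C_0$. It is trivial if $C_0\Delta\ge2$. Otherwise
$$f=b-7\Delta/\beta+(\beta/4)(g-\bar g)$$
belongs to $[0,1]^n$, and $f(A_j)\ge b$ whenever $(Rg)_j>C_0\Delta$. Suppose that this happens for at least $4K/3$ blocks. Lemma 10 with $\delta=2/\sqrt m$ gives a set that breaks at least $K$ blocks and has relative size at most
$$b-\frac{7\Delta}\beta+\frac6{\beta\sqrt m}<b_t(\mathcal A).$$
This is impossible. The same argument applies to $-g$.

*Step 2.* Put $\tilde R=R/(C_0\Delta)$, and let $\nu$ be the uniform probability on $[N]$. By Step 1, $\nu(|\tilde Rg|>1)\le3/8$ for all $g\in[-1,1]^n$.

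Take a maximal family of disjoint nonempty sets $J_s\subset[N]$ for which there are $g^s\in[-1,1]^n$ with $\nu(J_s)|\tilde Rg^s|>1$ on $J_s$. With independent random signs $e_s$, the vector $g=\sum_se_s\nu(J_s)g^s$ belongs to $[-1,1]^n$. For $j\in J_s$, changing $e_s$ moves $(\tilde Rg)_j$ by more than two. Thus $|(\tilde Rg)_j|>1$ with probability at least $1/2$, and so $\nu(\bigcup_sJ_s)\le3/4$.

The complement $G_0$ of this union has $\nu(G_0)\ge1/4$. By maximality,
$$\nu(G_0\cap\{|\tilde Rg|>y\})\le1/y,\qquad y>0,\ g\in[-1,1]^n.\tag{10}$$

*Step 3.* Suppose that $G'\subset G_0$ satisfies $\int_{G'}|\tilde Rg|\,d\nu\le\Lambda$ for all $g\in[-1,1]^n$, where $\Lambda\ge32$. Apply Grothendieck's theorem to $a(h,g)=\int_{G'}h\,\tilde Rg\,d\nu$. Delete the indices with $\lambda_j>\Lambda/N$, of which there are at most $N/\Lambda$, and call the remaining set $G''$. Taking $h=\mathbb I_{G''}\tilde Rg$ gives
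$$\int_{G''}(\tilde Rg)^2d\nu\le4\Lambda^3.\tag{11}$$
By (10) and (11),
$$\int_{G''}|\tilde Rg|\,d\nu\le\int_0^\infty\min\Big(1,\frac1y,\frac{4\Lambda^3}{y^2}\Big)dy=2+\log(4\Lambda^3)\le\frac\Lambda2 .$$
Start with $G'=G_0$ and a sufficiently large power of two for $\Lambda$. Repeat the deletion, halving $\Lambda$ each time, and stop after the step with $\Lambda=32$. At most $N/16$ indices are deleted in total. The final set $G$ has $|G|\ge N/8$ and satisfies (11) with $\Lambda=32$. ■

The next lemma is the central step. It is a variational form of a density increment argument.

**Lemma 13** *Let (A2) hold, with $K/N\to0$, $\mu\to\mu_0\in(0,\infty]$ and $\mu=o(m)$. Suppose that $b_t(\mathcal A)\ge L$. Then there is a probability vector $w^*$ on $[N]$ such that $K\max_jw_j^*\to0$ and the block $A_J$, $J\sim w^*$, is diffuse.*

**Proof.** By Lemma 9, $\Delta\le C/\sqrt\mu$. Take $G$ from Lemma 12, and put
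$$M=(N/K)^{1/2}\to\infty,\qquad\tau=(\log M)^{-1/2}\to0 .$$
Let $\mathcal W$ be the set of probability vectors on $G$ with $w_j\le M/|G|$ for all $j$. For $w\in\mathcal W$, define
$$q_i(w)=\sum_jw_j\mathbb I\{i\in A_j\},\qquad y_i(w)=\sqrt\mu\,\{q_i(w)/r-1\}.$$
Let $g\in[-1,1]^n$. Treating the at most $3K$ exceptional blocks of Lemma 12 by the Cauchy-Schwarz inequality, we get
$$\frac1{n\sqrt\mu}\sum_iy_i(w)g_i=\sum_jw_j(Rg)_j\le C\Delta+\frac M{|G|}(3K)^{1/2}(CN\Delta^2)^{1/2}\le C'\Delta .$$
Consequently,
$$\frac1n\sum_i|y_i(w)|\le C\qquad\text{for all }w\in\mathcal W.\tag{12}$$

Now let $w$ maximize $V-\tau H$ over $\mathcal W$, where
$$V(w)=\frac1n\sum_i\{1+y_i(w)^2\}^{1/2},\qquad H(w)=\sum_jw_j\log(|G|w_j).$$
The uniform vector has $H=0$, and $V$ is bounded by (12). Hence $H(w)\le C/\tau$. Let $B=\{j:w_j=M/|G|\}$ and $F=G\setminus B$. Since $x\log x\ge-1/e$, we have $H(w)\ge w(B)\log M-1/e$. It follows that $w(B)=O(\tau)$.

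Let $w^*$ be $w$ conditioned on $F$. Then $K\max_jw^*_j=O(KM/N)=O(1/M)$. By (12),
$$\frac1n\sum_i|q_i(w^*)/r-1|\le C/\sqrt\mu+2w(B),$$
which gives (D2).

It remains to prove (D1). Let $u\in\mathbb R^G$ vanish on $B$ and satisfy $\sum_jw_ju_j=0$. The vector with entries $w_j(1+su_j)$ belongs to $\mathcal W$ for all small $|s|$. The second derivative of $V-\tau H$ along this path is therefore nonpositive at $s=0$. Writing $y_i=y_i(w)$, this reads
$$\frac\mu n\sum_i\frac{a_i^2}{(1+y_i^2)^{3/2}}\le\tau\sum_jw_ju_j^2,\qquad a_i=\frac1r\sum_jw_ju_j\mathbb I\{i\in A_j\}.\tag{13}$$
Put $U=\{i:|y_i|\le\tau^{-1/6}\}$. By (12), $|U|/n\to1$. On $U$ we have $(1+y_i^2)^{3/2}\le3\tau^{-1/2}$ for large $n$.

Let $g$ vanish outside $U$. Choose $u_j=g(A_j)-\sum_{j'}w^*_{j'}g(A_{j'})$ for $j\in F$, and put $W=\sum_jw_ju_j^2$. Then
$$W=\sum_jw_ju_jg(A_j)=\frac1n\sum_ig_ia_i .$$
By the Cauchy-Schwarz inequality and (13),
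$$W^2\le\Big(\frac{3\tau^{-1/2}}n\sum_ig_i^2\Big)\frac{\tau W}\mu .$$
Since $Var(g(A_J))=W/w(F)$, condition (D1) holds with $\gamma=3\tau^{1/2}/w(F)\to0$. ■

**Proof of Theorem 5.** Suppose that, along a subsequence, there are plans with $b_t(\mathcal A)\ge L+\varepsilon_0\ell$ for some $\varepsilon_0>0$. If $K=1$, then $b_t(\mathcal A)=br=L$. Hence $K\ge2$, and $K/N\le2(1-t)\to0$. There are three cases.

If $\mu\to0$, then $b_t(\mathcal A)\le b\mu=L+o(\ell)$, a contradiction.

If $\mu/m$ stays away from zero, then $b-L=O(m^{-1/2})$. Since $t\to1$, (2) and (3) give $\sqrt m\,\{b-b_t(\mathcal A)\}\to\infty$, again a contradiction.

In the remaining case, $\mu\to\mu_0>0$, $\mu=o(m)$ and $\ell\asymp\mu^{-1/2}$. Take $w^*$ from Lemma 13, fix $\eta\in(0,1)$, and draw $k$ independent indices from $w^*$, with $k$ as in Lemma 11. The expected number of coincident pairs is at most $k^2\max_jw^*_j=o(k)$. By Lemma 11 and Markov's inequality, some set of relative size at most $L+C\eta/\sqrt\mu$ breaks $k-o(k)$ blocks with distinct indices. This integer is at least $K$ for large $n$. A sufficiently small $\eta$ gives the contradiction.

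The last statement of the theorem follows from Theorem 2. ■

**Proof of Theorem 6.** Repeating every block 40 times leaves the quantile unchanged and alters $\rho$ by a bounded factor. We may thus assume $N\ge40$, so that $K\le N/8$. Take $G$ from Lemma 12. For any signs $h_j$,
$$\frac1m\sum_i\Big|\sum_{j\in G}h_j(\mathbb I\{i\in A_j\}-r)\Big|=\max_{g\in[-1,1]^n}\sum_{j\in G}h_j(Rg)_j\le CN\Delta .$$
Let $d_i$ count the blocks in $G$ that contain $i$, and put $d=r|G|$. Taking all signs positive gives $m^{-1}\sum_i|d_i-d|\le CN\Delta$. Taking random signs and using Khintchine's inequality gives $(1-r)m^{-1}\sum_i\sqrt{d_i}\le CN\Delta$.

Sum the inequality $\sqrt d\le\sqrt{d_i}+|d_i-d|/\sqrt d$ over $i$ and divide by $m$. We obtain $|G|/\sqrt d\le CN\Delta(1+1/\sqrt d)$. Hence $\Delta\ge c/(1+\sqrt{Nm/n})$. Since also $\Delta\ge m^{-1/2}$, we have $\Delta\ge c\rho$.

By (2) and (3), $b-b_t(\mathcal A)\ge c/\sqrt m$. Thus $\Delta\le C\{b-b_t(\mathcal A)\}$, which proves the lower bound. The bound for random plans follows from (9) and Lemma 9, because $\xi=O(m^{-1/2})$ and $\mu\ge(1-t)Nm/n$. ■

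**Proof of Corollary 7.** Write $\varphi_0=\varphi(z_{b_0})$. If $N\sim aN_0$ with $a>0$ fixed, then $\mu\sim a(1-r)/\varepsilon^2$ and $\xi=o(\varepsilon)$. Theorem 2 applies, and a random plan has $b-b_t(\mathcal A)=(\varphi_0/\sqrt a+o_P(1))\varepsilon$. So every $a>\varphi_0^2$ suffices.

Let $N\le aN_0$ with $a<\varphi_0^2$. By Theorem 5 and Lemma 9, every plan has $b-b_t(\mathcal A)\ge(1-o(1))(b-L)$. The right side stays away from zero if $\mu$ is bounded. It is at least $(\varphi_0/\sqrt a-o(1))\varepsilon$ if $\mu\to\infty$. In both cases it eventually exceeds $\varepsilon$. This proves statement 1.

For statement 2, take $f$ to be an indicator and $b=\lceil m/2\rceil/m$. A plan with the stated property then has $b_t(\mathcal A)\ge b-\varepsilon$. The lower bound follows from statement 1, since $\varphi(0)^2=1/(2\pi)$.

Conversely, take a random plan with $N\sim aN_0$ and $a>1/(2\pi)$. Apply (6) and (8) with $\theta=\mu$. Uniformly over $f\in[0,1]^n$ and $|J|=K$,
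$$\frac1K\sum_{j\in J}f(A_j)-\bar f\le\frac{E[(D-\mu)_+]}\mu+O_P(\xi)=\frac{(1+o_P(1))\,\varepsilon}{\sqrt{2\pi a}} .$$
With probability tending to one, the right side is smaller than $\varepsilon$. Then no $f$ has $K$ blocks with $f(A_j)>\bar f+\varepsilon$. ■

**Proof of Theorem 8.** Let $S_p$ be the set of the $np$ highest ranks. After any $np$ observations are replaced, the order statistics with ranks outside $S_p$ are at most the maximum of the original sample. By monotonicity and (A1), the statistic stays bounded above on every block that $S_p$ does not break. Conversely, replacing the $np$ largest observations by $y\to+\infty$ makes it diverge on every block that $S_p$ breaks.

The breakdown point is therefore the smallest $p$ for which $S_p$ breaks at least $K$ blocks. The number of these blocks is nondecreasing in $p$ and has law $BIN(N,P[X(n,m,p)\ge mb])$. Apply (3) and the law of large numbers at $np=\lfloor n(b-z/\sqrt m)\rfloor$, for $z$ on either side of $vz_t$. ■
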